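# Almost Matching the Elementary Bound in Polynomial Time for Capacitated Arc Routing with Connected Required Edges

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bode and Irnich ('In-Depth Analysis of Pricing Problem Relaxations for the Capacitated Arc-Routing Problem', 2012) studied how much of the elementary column-generation bound is given up in return for tractable pricing. We show that an arbitrarily small loss suffices when the required edges are connected. Fix $\varepsilon>0$ and $p$. Consider undirected instances whose required edges form at most $p$ components and whose service costs are at least the deadheading costs. For these, a valid lower bound of at least $1/(1+\varepsilon)$ times the elementary bound can be computed in polynomial time. The network, the demands, and the capacity are arbitrary, and the elementary bound may include any given list of valid deadheading inequalities with non-negative coefficients. For a limited fleet, the comparison is with the elementary bound for a fleet enlarged by the factor $1+\varepsilon$. Unless $\mathcal P=\mathcal{NP}$, the result fails for an unbounded number of components, and the running time cannot be polynomial in $1/\varepsilon$. No $k$-loop or $ng$-route relaxation with fixed parameter has this guarantee, even on trees with all capacity and odd-cut inequalities. Our polynomial has a very large degree, so the result is theoretical.

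*Key words:* CARP, column generation, pricing problem, elementary bound, approximation scheme

## 1. Introduction

In the capacitated arc-routing problem (CARP), vehicles of limited capacity must serve given edges of a street network at minimum cost (Golden and Wong, 1981). Leading exact methods solve a set-partitioning master program by column generation (Bode and Irnich, 2012a; Bartolini *et al.*, 2013). The strongest version of this program allows only elementary routes, and its pricing problem is strongly $\mathcal{NP}$-hard. Solvers therefore use non-elementary routes (Letchford and Oukil, 2009), short-loop elimination (Irnich and Villeneuve, 2006), or $ng$-routes (Baldacci *et al.*, 2011). Bode and Irnich (2012b) ordered these relaxations in a hierarchy and measured the trade-off between bound and effort. Their study raises a basic question: must a bound that is computable in polynomial time stay a fixed percentage below the elementary one?

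The guarantees known to us for general networks leave this open. Approximation algorithms yield lower bounds within a factor $5/2$ of the optimum (Wang, 2026), and within a factor 2 for unit demands (Zhao and Xiao, 2026). For node routing, Spliet (2023) proved that the elementary bound is strongly $\mathcal{NP}$-hard to compute. You (2026) bounded the loss of $ng$-routes by an instance-dependent factor and designed neighborhoods with a constant-factor guarantee. Approximation schemes for single-route problems exist for restricted networks, such as planar ones (Le, 2026).

The contribution of this paper is an answer that restricts neither the network nor the route length. It uses a feature of arc routing instead: the required edges are often connected. The same feature separates the Chinese postman problem from the traveling salesman problem (TSP). Van Bevern *et al.* (2017) exploited it for constant-factor approximation and observed it in almost all instances of the benchmark sets they examined. We prove that, with a bounded number of components, every fixed percentage of loss can be undercut in polynomial time. Without that condition, some fixed percentage is unavoidable unless $\mathcal P=\mathcal{NP}$.

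Connectivity does not make it easier to find the best route, since the connecting edges may have dual price zero. Our algorithm solves a different task. It finds an elementary route that is almost as good as the *average route of an optimal integer solution*. When this no longer gives a column of negative reduced cost, the master program is at most $1+\varepsilon$ times the integer optimum. Dividing by $1+\varepsilon$ then gives a valid bound. Thus the bound comes from a restricted set of elementary routes, and pricing is never relaxed.

Section 2 defines the master program and states the two main theorems. Section 3 develops the pricing algorithm. Section 4 compares the result with the known relaxations and shows its limits, and Section 5 concludes. All proofs are given in the Appendix.

## 2. Column Generation for the CARP

### 2.1. Notation

Let $G=(V,E)$ be a connected, simple, undirected graph with depot $d$. The required edges $E_R\subseteq E$ have integer demands $1\le q_e\le C$, where $C$ is the vehicle capacity. Deadheading costs $c_e\ge0$ and service costs $c_e^{serv}\ge c_e$ are integers. The *components* of an instance are those of the subgraph formed by $E_R$. The depot need not belong to one of them. We write $\delta(S)$ for the cut of $S\subseteq V$, and $y(F)=\sum_{e\in F}y_e$.

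A *route* $r$ is a closed walk through $d$ together with a non-empty set $S(r)$ of required edges on it, where $q(S(r))\le C$. Each edge of $S(r)$ is served once, so every route is elementary. All other traversals are deadheadings, and $\bar y_{er}$ counts those of edge $e$. The cost of $r$ is $c_r=c^{serv}(S(r))+\sum_e c_e\bar y_{er}$. Let $OPT(K)$ be the minimum cost of serving every required edge exactly once with at most $K$ routes. We assume $0<OPT(K)<\infty$.

### 2.2. Master Program

The input may contain a list $\mathcal S$ of inequalities $\sum_e a_{es}y_e\ge\alpha_s$ with rational coefficients $a_{es}\ge0$. They must hold for the total deadheading vector $y$ of every solution with at most $K$ routes. Capacity and odd-cut inequalities (Belenguer and Benavent, 2003) have this form. For a fleet limit $K'$, the master program $MP(K')$ is

$$
\begin{aligned}
\min\ &\sum_r c_r\lambda_r+\sum_{e\in E}2c_ez_e\\
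\text{s.t. }&\sum_{r:\,e\in S(r)}\lambda_r=1 &&\text{for all } e\in E_R\\
&\sum_{e\in E}a_{es}\Big(\sum_r\bar y_{er}\lambda_r+2z_e\Big)\ge\alpha_s&&\text{for all } s\in\mathcal S\\
&\sum_r\lambda_r\le K',\qquad\lambda\ge0,\ z\ge0.
\end{aligned}
$$

As in Bode and Irnich (2012b), the variable $z_e$ represents deadheading back and forth along $e$. Routes with $\bar y_{er}\le2$ therefore suffice. The optimal value $z_{el}(K')$ is the *elementary bound*.

**Theorem 1.** *Fix $\varepsilon\in(0,1]$ and an integer $p\ge1$. For instances with at most $p$ components, a deterministic polynomial-time algorithm computes a feasible solution of $MP((1+\varepsilon)K)$ of cost $\bar z\le(1+\varepsilon)OPT(K)$. Hence $LB=\bar z/(1+\varepsilon)$ satisfies*

$$\frac{z_{el}((1+\varepsilon)K)}{1+\varepsilon}\ \le\ LB\ \le\ OPT(K).$$

For an unlimited fleet, i.e., $K\ge|E_R|$, the fleet constraint is redundant and the guarantee reads $z_{el}/(1+\varepsilon)\le LB\le OPT$. The value $LB$ may exceed $z_{el}$. The running time is polynomial in the binary input length, and so is not merely pseudo-polynomial in $C$.

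### 2.3. Pricing Problem

Dual prices can be absorbed into non-negative edge lengths and prizes. For lengths $c\ge0$, let $c(r)$ be the length of the walk of $r$, counting all traversals. Let $L^*$ be the minimum total length of a solution with an unlimited fleet.

**Theorem 2.** *Fix $\varepsilon\in(0,1]$ and $p\ge1$. There is a deterministic polynomial-time algorithm for instances with at most $p$ components, rational lengths $c\ge0$, and rational prizes $\pi\ge0$ on $E_R$, with the following property. Whenever $\pi(E_R)>(1+\varepsilon)L^*$, it returns a route $r$ with $\pi(S(r))>c(r)$.*

Theorem 1 follows by the ellipsoid method with an approximate oracle, in the manner of Karmarkar and Karp (1982). There is also a version for any number of components.

**Corollary 1.** *Let $F\subseteq E\setminus E_R$ be given such that $E_R\cup F$ has at most $p$ components. Then the algorithm of Theorem 1 can be adapted to achieve $\bar z\le(1+\varepsilon)(OPT(K)+2c(F))$.*

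## 3. The Pricing Algorithm

A labeling algorithm can keep a route elementary as long as the route never accumulates much length inside a small ball. The difficulty lies in the dense parts, which can encode a TSP. We treat them in two ways.

- A dense part that few vehicles enter is replaced by pieces of a postman tour. Connectivity is used here.
- A dense part that many vehicles enter lies near a cheap tree. Its work can then be shared so widely that a greedy choice loses almost nothing.

The algorithm does not know which case applies, so it prepares for both.

### 3.1. Scaling and Constants

Let $N$ be an integer that is at least a sufficiently large absolute constant times $1/\varepsilon$. Put

$$\eta=\frac1N,\quad M=4N^4,\quad \zeta=\frac{\eta^2}{Mp},\quad\Lambda=3^N,\quad\gamma=\frac1{100\Lambda},\quad A_1=\frac{26\Lambda}{\zeta},\quad A_2=24\Lambda A_1 .$$

Constants hidden in $O(\cdot)$ are absolute. After rounding (Appendix A.1), the lengths are positive integers, the prizes are non-negative integers, and both are polynomially bounded. With $\Pi=\pi(E_R)$, we may assume

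$$L^*\le(1-\varepsilon/3)\,\Pi,\tag{1}$$

and it suffices to find a route with

$$(1+\eta)\,\pi(S(r))>c(r).\tag{2}$$

For the analysis we fix a solution of length $L^*$. Let $H_e$ be the number of times it traverses $e$.

We regard each edge $e$ as a segment of length $c_e$. Then $\operatorname{dist}$ is the distance between points of the network, and $D(x,\rho)$ is the closed ball of radius $\rho$ around $x$. The length of the parts of required edges inside a ball $D$ is $\operatorname{req}(D)$.

### 3.2. The Trunk

The first step computes a cheap tree that no much cheaper tree can beat for more than a small share of the prize. The proof adapts the minimax argument for stable lotteries of Cheng *et al.* (2019), followed by filtering (Lin and Vitter, 1992).

**Lemma 1.** *A tree $B$ containing $d$ with $c(B)\le12\eta^3\Pi$ and the following property can be computed in polynomial time. Write $h(x)=\operatorname{dist}(x,B)$. For every connected subgraph $B'$ containing $d$ with $c(B')\le\eta^4\Pi$, the required edges with both ends in $\{v:\operatorname{dist}(v,B')<h(v)/4\}$ have total prize at most $2\eta\Pi$.*

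We call $B$ the *trunk*.

### 3.3. Districts

Next, $V$ is partitioned into *districts*. Each district $U$ comes with a connected subgraph $T_U$ of $G$. For $v\in U$ put $\sigma(v)=\operatorname{dist}(v,T_U)$, and let $s_U=c(T_U)+\max_{v\in U}\sigma(v)$. Any two nodes of $U$ are within distance $2s_U$. An edge is *crossing* if its ends lie in different districts.

**Lemma 2.** *A list of partitions with the following properties can be computed in polynomial time.*

- *(a) $\sigma(v)\le h(v)/10$ for all $v\in V$, and every node of $B$ is a district by itself.*
- *(b) $\sum_U s_U\le\zeta\Pi$.*
- *(c) If $v\in V$, $\rho\le\gamma h(v)$ is a positive integer, and $\operatorname{req}(D(v,\rho))\ge A_2\rho$, then all nodes of $D(v,\rho)$ lie in one district.*

*Moreover, at least one partition of the list satisfies*

- *(d) $\sum_{uv\text{ crossing}}H_{uv}\,(\sigma(u)+\sigma(v))\le8\eta\Pi$.*

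The construction uses the ball-growing and merging process of Sandier (1998) and Jerrard (1999).

### 3.4. Stops and Tours

Fix a partition. Let $S_U$ be the set of required edges with both ends in $U$. If $S_U\ne\emptyset$, choose an end node $o_U$ of one of them as the *hub* of $U$. Following the rural postman construction (Frederickson, 1979), form a multigraph from

- the edges $S_U$,
- shortest paths realizing a minimum-length perfect matching of the odd-degree nodes of $S_U$,
- two copies of $T_U$, and
- two copies of a shortest path from each component of $S_U$ to $T_U$.

An Euler tour $Z_U$ of this multigraph orders $S_U$ linearly. An *interval* is a set of consecutive edges in this order. Its *trip* goes from $o_U$ to the first edge on a shortest path, follows $Z_U$ while serving the interval, and returns on a shortest path.

There is one *stop* for every node and one for every crossing required edge. The *position* of a stop is the node or the midpoint of the edge. Distances and diameters of stops refer to positions. A *visit* to an edge stop serves the edge in either direction. A visit to a node stop serves nothing, except that a visit to $o_U$ may make the trips of up to $2MN+1$ disjoint intervals. There are polynomially many possible visits.

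A *tour* $\tau$ is a cyclic sequence of visits to distinct stops, joined by shortest paths. It serves no edge twice. We write

- $q(\tau)$ for its load,
- $\ell(\tau)$ for its *travel length*, which excludes the trips, and
- $g(\tau)$ for its *profit*, the collected prize minus travel length and trip lengths.

**Lemma 3.** *For a partition satisfying (d), there are tours $\tau_1,\dots,\tau_n$ through $d$, each of load at most $C$, that serve disjoint edge sets and satisfy*

$$\sum_k\ell(\tau_k)\le2\Pi,\qquad\sum_k g(\tau_k)\ge(\varepsilon/3-O(\eta))\,\Pi.$$

*Apart from $d$, they visit only hubs and edge stops.*

### 3.5. Sparse Tours

A set $X$ of stops is *$A$-sparse* if every $Y\subseteq X$ with $|Y|\ge2$ is the stop set of a tour of travel length at most $A\operatorname{diam}(Y)$.

**Lemma 4.** *There is a constant $A$, depending only on $N$ and $p$, such that each tour $\tau_k$ of Lemma 3 splits into a* skeleton *through $d$ and a collection of* side tours *with the following properties, where $L_k=\ell(\tau_k)$.*

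- *(a) Together they make the same services and trips as $\tau_k$, with travel length at most $(1+4\eta)L_k$.*
- *(b) Each side tour has load at most $\eta C$ and visits a node $b$ of $B$, its* anchor*. We have $\operatorname{dist}(d,b)\le L_k$, and $b$ can be inserted into the skeleton at extra length at most $4\eta L_k$.*
- *(c) The stop set of each side tour is $A$-sparse. So is that of the skeleton, even after one more node stop is added.*

Sparse tours can be priced almost exactly in any network. The proof builds on hierarchical decomposition and patching (Arora, 1998) and on the sparse tours of Bartal *et al.* (2016). Here only the unknown tour is sparse, so the decomposition cannot be computed in advance. Instead, we show that each of its cells is described by a bounded number of balls, which can be enumerated. Put

$$\hat g(\tau)=g(\tau)-144\,\eta\,\ell(\tau).$$

**Lemma 5.** *Let polynomially bounded integer prizes and a set $P$ of one or two node stops be given. A list of tours through $P$ with the following property can be computed in polynomial time. For every tour $\tau$ through $P$ with an $A$-sparse stop set, the list contains a tour $\tau'$ with $q(\tau')\le q(\tau)$ and $g(\tau')\ge\hat g(\tau)$.*

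### 3.6. Assembling a Route

Let $W$ be a closed walk from $d$ that traverses every edge of $B$ twice. Algorithm 1 attaches a part of $W$ to a base tour and adds further tours greedily.

**Algorithm 1:** Pricing with a Bounded Number of Components

```
Compute the trunk B (Lemma 1) and the list of partitions (Lemma 2)
for each partition, each subwalk W' of W, and each node b on W' do
    for each base tour τ0, either listed by Lemma 5 for P = {d, b}
                           or visiting only d and b without service, do
        r := τ0 extended at b by two traversals of every step of W'
        loop
            if r respects the capacity and satisfies (2) then return r
            Temporarily set the prizes of the edges served by r to zero
            Apply Lemma 5 with P = {v} for every node v on W'
            Keep the listed tours with positive profit and load at most ηC
            if there is none then leave the loop
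            Attach one with maximum profit per load to r
            Turn repeated services into deadheadings
Report failure
```

A subwalk may consist of a single node, and $b=d$ is allowed. Every attached tour serves a new edge, so the inner loop makes at most $|E_R|$ attachments. The algorithm therefore runs in polynomial time.

**Lemma 6.** *Under assumption (1), Algorithm 1 returns a route satisfying (2).*

This proves Theorem 2.

## 4. Comparison with the Known Relaxations and Limits

No member of the hierarchy of Bode and Irnich (2012b) with fixed parameter has the guarantee of Theorem 1. The example uses clusters of colocated tasks, a known weakness of $ng$-routes (You, 2026), and shows that the standard cuts do not repair it.

**Theorem 3.** *For every $k$ and $\xi>0$ there is a tree instance with unit demands, unlimited fleet, and all edges required, on which $z_{el}\ge12-\xi$ while the following bounds are at most 10: the $(k,2)$-loop-free bound and every $ng$-route or partially elementary bound with neighborhoods of size at most $k$. This holds even with all capacity and odd-cut inequalities.*

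Neither the bound on the number of components nor the fixed accuracy in Theorem 1 can be removed.

**Theorem 4.** *Consider instances with an unlimited fleet and no cuts, and the task of computing $LB$ with $z_{el}/(1+\varepsilon)\le LB\le OPT$. Unless $\mathcal P=\mathcal{NP}$, the following hold.*

- *(a) For some $\varepsilon>0$, no polynomial-time algorithm solves this task for an unbounded number of components, even with unit demands.*
- *(b) For one component, no algorithm solves it in time polynomial in the input length and $1/\varepsilon$.*

## 5. Conclusion

When the required edges form a bounded number of components, the strength of the elementary bound is available in polynomial time, up to a factor $1+\varepsilon$ in the value and in the fleet limit. For general instances this is impossible unless $\mathcal P=\mathcal{NP}$. The connectivity of the required edges thus gives arc routing a provable advantage in column generation.

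Three restrictions should be kept in mind. First, the degree of our polynomial grows exponentially in $1/\varepsilon$, and we report no computations. Second, the result concerns the root bound. We neither approximate the integer optimum nor treat branching on followers. Third, we do not know whether the enlargement of the fleet can be avoided. For practice, the proof suggests combining labeling with precomputed postman segments in dense areas that few vehicles enter.

## Appendix

## A. Proofs

We use three known facts.

- **(F1)** Suppose $w\ge0$ satisfies $w(\delta(S))\ge1$ for all $S\subseteq V\setminus\{d\}$ that meet a given terminal set. Then a tree of length at most $2c^\top w$ containing $d$ and the terminals can be computed in polynomial time (Goemans and Williamson, 1995).
- **(F2)** For every even set $T$ of nodes of a connected graph, some subgraph has exactly $T$ as its odd-degree nodes. The minimum length of such an edge multiset equals that of a minimum perfect matching of $T$ under shortest-path distances (Edmonds and Johnson, 1973).
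- **(F3)** Let $\nu$ be a finite measure on $\mathbb R$ and $\alpha>0$. The points $t$ that are centers of an interval $I$ with $\nu(I)>\alpha|I|$ have Lebesgue measure at most $3\nu(\mathbb R)/\alpha$ (Rudin, 1987, Chapter 7).

We also use the following observation. A path from the midpoint of an edge to another position passes through an end of that edge. Hence, in a set of at least two stops with diameter $\Delta$, every point of a stop is within $\Delta$ of its position. Any two points of these stops are within $3\Delta$ of each other.

### A.1. Scaling

Let $\Pi_0>(1+\varepsilon)L^*$ be the original total prize. Delete the edges longer than $\Pi_0$, which an optimal solution does not use, and keep the connected component of $d$. If a required edge is lost, report failure. With $u=\eta\Pi_0/|E|^2$, set

$$c'_e=\lfloor c_e/u\rfloor+1,\qquad\pi'_e=\lfloor\pi_e/((1+\eta)u)\rfloor.$$

Some optimal solution has at most $|E|$ routes, each traversing every edge at most twice. The new optimum $L'$ and the new total prize $\Pi'$ therefore satisfy

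$$uL'\le L^*+2\eta\Pi_0\le(1-\varepsilon/2+2\eta)\Pi_0,\qquad(1-2\eta)\Pi_0\le u\Pi'\le\Pi_0.$$

For $\eta\le\varepsilon/24$ this gives (1). A route satisfying (2) for the new data has $\pi(S(r))>c(r)$ for the original data. Note also that $c(E_R)\le L^*\le\Pi$.

### A.2. Proof of Lemma 1

Put $\omega_v=\frac12\pi(\delta(v)\cap E_R)$, so that $\omega(V)=\Pi$. Let $\mathcal Q(t)$ be the polytope of pairs $(w,x)$ such that $w\ge0$, $c^\top w\le t$, each $x_v$ is a probability distribution on $V$, and

$$x_v(S)\le w(\delta(S))\qquad\text{for all }v\in V,\ S\subseteq V\setminus\{d\}.$$

It has a polynomial-size flow formulation. Define the bilinear function

$$\Phi(x,x')=\sum_v\omega_v\Pr[\operatorname{dist}(v,a')<\operatorname{dist}(v,a)],$$

where $a\sim x_v$ and $a'\sim x'_v$ are independent. Let $t=\eta^4\Pi$.

Given $(w',x')\in\mathcal Q(t)$, let $x_v$ be the law of the node nearest to $v$ among $N$ independent samples from $x'_v$. Then $x_v\le Nx'_v$, so $(Nw',x)\in\mathcal Q(Nt)$. By symmetry among $N+1$ samples, $\Phi(x,x')\le\eta\Pi$. By the minimax theorem, a single $(w,x)\in\mathcal Q(Nt)$ achieves $\Phi(x,x')\le\eta\Pi$ for all $(w',x')\in\mathcal Q(t)$. It is found by linear programming after dualizing the inner maximization.

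Let $m_v$ be the least radius with $x_v(D(v,m_v))\ge1/2$. Given $B'$, take its incidence vector as $w'$ and concentrate $x'_v$ on the nearest node of $B'$. Each $v$ with $\operatorname{dist}(v,B')<m_v$ contributes at least $\omega_v/2$ to $\Phi$. These nodes thus have total weight at most $2\eta\Pi$. It remains to construct $B$ with $h(v)\le4m_v$ for all $v$.

Scan the nodes by non-decreasing $m_v$. Make $v$ a terminal if its distance to $d$ and to all earlier terminals exceeds $4m_v$. The balls $D(v,2m_v)$ of the terminals are disjoint and avoid $d$. For $m_v\le\rho\le2m_v$, the cut around the nodes of $D(v,\rho)$ has $w$-value at least $1/2$. Integrating over $\rho$ gives $\sum m_v\le2c^\top w$, where the sum is over the terminals.

Now take $2w$. For each terminal $v$ and each node $a\in D(v,m_v)$, add $2x_v(a)$ along a shortest path from $v$ to $a$. A cut around a set $S\ni v$ with $d\notin S$ then has value at least $2x_v(S)+2x_v(D(v,m_v)\setminus S)\ge1$. The total length is at most $6c^\top w$. By (F1) we obtain a tree of length at most $12Nt$. Every node $v$ is within $4m_v$ of $d$ or of a terminal. □

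### A.3. Proof of Lemma 2

Put $\rho_v=\gamma h(v)$. Call $v$ *crowded* if $h(v)>0$ and $\operatorname{req}(D(v,\rho_v))\ge A_1\rho_v$. We construct a partition from two independent parameters $t_1,t_2\in[1,\Lambda]$ whose logarithms are uniformly distributed. Note that $\ln\Lambda\ge N$.

*Fine stage.* Consider the balls in (c) whose center is not crowded. Choose disjoint ones greedily by non-increasing radius, and call them *seeds*. Every ball under consideration lies inside a seed enlarged by the factor 3. Start from these enlarged balls, each with weight equal to its radius.

As $t$ grows from 1 to $\Lambda$, each ball has radius $t$ times its weight. Whenever two balls of radii $R_1,R_2$ meet, including at $t=1$, replace them by one ball of radius $R_1+R_2$ containing both, and add their weights. A suitable center lies on a shortest path between the old centers.

A ball of radius $R$ contains its seeds, so it has $\operatorname{req}\ge A_2R/(3\Lambda)$. We claim that it always contains a seed center $v$ with $R<\rho_v/8$. This holds initially, because a seed $D(v,\rho)$ has $A_2\rho<A_1\rho_v$. Whenever $R\le\rho_v/2$, the ball lies in $D(v,\rho_v)$. Then $A_2R/(3\Lambda)<A_1\rho_v$, that is, $R<\rho_v/8$. Growth is continuous, and a merge at most doubles the larger radius, so the claim persists. Consequently each node $u$ of a ball has $h(u)>0$, and the ball has diameter at most $\rho_u/2$.

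The *fine classes* are the node sets of the balls at time $t_1$, together with the remaining single nodes. Let $\bar u$ be the node of least index in the class of $u$. The diameters of the classes sum to at most $6\Lambda\Pi/A_2$.

Consider an edge $uv$. While $u$ lies in a ball of radius $R$ that misses $v$, the distance from $v$ to this ball is at most $c_{uv}$. It decreases at rate $R$ with respect to $\ln t$ and never increases. Since $\operatorname{dist}(u,\bar u)\le2R$, we get

$$\mathbb E\big[\operatorname{dist}(u,\bar u)\,\mathbf 1\{\bar u\ne\bar v\}\big]\le2\eta c_{uv},\qquad\text{and hence}\qquad\mathbb E\operatorname{dist}(\bar u,\bar v)\le2c_{uv}.\tag{3}$$

*Coarse stage.* Choose a maximal family of crowded nodes $x_i$ whose balls $D(x_i,\rho_i)$ are disjoint, where $\rho_i=\rho_{x_i}$. Then $\sum\rho_i\le\Pi/A_1$. For a crowded node $v$, the ball $D(v,\rho_v)$ meets some $D(x_i,\rho_i)$. As $h$ is 1-Lipschitz, $\rho_v\le1.1\rho_i$, and so

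$$D(v,2\rho_v)\subseteq D(x_i,5\rho_i).\tag{4}$$

Let $D_i=D(x_i,5t_2\rho_i)$. Its radius is at most $h(x_i)/20$. Thus $D_i$ avoids $B$, and intersecting balls have radii within a factor 2.

For each connected component of $\bigcup D_i$, the nodes $u$ with $\bar u$ in this component form a district. Its graph $T_U$ joins the centers by shortest paths along a spanning tree of the intersection graph of the balls. Charging each path to its child ball gives $c(T_U)\le15\Lambda\sum\rho_i$, summed over the component. Every other fine class is a district with $T_U=\{\bar u\}$.

*Properties (a)–(c).* For (a), we have $\sigma(u)\le\rho_u/2+h(\bar u)/19\le h(u)/10$, and the nodes of $B$ lie in no ball of either stage. For (b),

$$\sum_U s_U\le20\Lambda\Pi/A_1+6\Lambda\Pi/A_2\le\zeta\Pi.$$

For (c), if $v$ is not crowded, the ball lies in one fine class. If $v$ is crowded, each node $u$ of the ball has $\bar u\in D(v,2\rho_v)$, and (4) applies.

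*Property (d).* Fix $t_1$ and an edge $uv$, and let $U$ be the district of $u$. We have $\sigma(u)\le\operatorname{dist}(u,\bar u)+\operatorname{dist}(\bar u,T_U)$. Let $t_0\ge1$ be the first value of $t_2$ at which $\bar u$ is covered, say by $D_i$. The second term is zero for $t_2<t_0$ and at most $5t_0\rho_i$ afterwards.

The edge is not crossing once $t_2\ge t_0+\operatorname{dist}(\bar u,\bar v)/(5\rho_i)$. The values of $t_2$ between $t_0$ and this threshold have probability at most $\eta\operatorname{dist}(\bar u,\bar v)/(5t_0\rho_i)$. Together with (3),

$$\mathbb E\big[\sigma(u)\,\mathbf 1\{uv\text{ crossing}\}\big]\le4\eta c_{uv}.$$

Summing over both ends of all traversals shows that (d) holds in expectation, and hence for some $t_1,t_2$.

*Running time.* In each stage, the outcome changes only when two balls meet or a node becomes covered, provided spanning-tree edges are added when components merge. There are polynomially many such events. Their times solve linear equations. In the fine stage, each merge multiplies the common denominator of the centers by a polynomially bounded integer, so all numbers have polynomial length. All outcomes can therefore be listed. □

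### A.4. Proof of Lemma 3

Consider the districts with $S_U\ne\emptyset$. Such a district is *heavy* if more than $M$ routes of the optimal solution pass through its nodes, and *light* otherwise.

*Heavy districts.* For each heavy $U$, choose $M$ of these routes and join each to $o_U$ by a path of length at most $2s_U$. Add these paths to $H$ and divide by $M$. The resulting vector satisfies the hypothesis of (F1) for the heavy hubs, and its length is at most $\Pi/M+2\zeta\Pi$.

Extend the tree from (F1) by each heavy $T_U$ and a shortest path from $o_U$ to it. This gives a connected graph $B'$ of length at most $2\Pi/M+5\zeta\Pi\le\eta^4\Pi$. By Lemma 2(a), every node $v$ of a heavy district has $\operatorname{dist}(v,B')\le h(v)/10<h(v)/4$. By Lemma 1, the sets $S_U$ of the heavy districts carry prize at most $2\eta\Pi$. We turn their services into deadheadings.

*Travel through light districts.* Let $H_U$ be the multiset of traversals with both ends in $U$. Let $X_U$ be the sum of $\sigma(u)$ over all ends $u\in U$ of crossing traversals. By (d), $\sum X_U\le8\eta\Pi$.

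For each route and each light $U$ that it meets, do the following.

1. Delete its traversals in $H_U$.
2. Link each end in $U$ of its crossing traversals to $T_U$ by a shortest path.
3. Add $T_U$ and two copies of a shortest path from $o_U$ to $T_U$.
4. Correct the parities inside $T_U$ by (F2). This is possible because the number of links is even.

Each route becomes a connected multigraph with even degrees that contains $d$. An Euler tour orders its light hubs and the crossing edges it serves, which defines $\tau_k$. Thus

$$\sum_k\ell(\tau_k)\le L^*+\sum_{U\text{ light}}\big(X_U+2Ms_U-c(H_U)\big).\tag{5}$$

*Length of $Z_U$.* Take $H_U$ with one copy of $S_U$ removed, all links from Step 2, and a parity correction inside $T_U$. This multigraph has the same odd-degree nodes as $S_U$. By (F2), the matching in $Z_U$ has length at most $c(H_U)-c(S_U)+X_U+s_U$.

At most $p$ components of $S_U$ are components of $E_R$, and each of these is within $s_U$ of $T_U$. Every other component contains an end of a crossing required edge. That edge is traversed, so the distance from the component to $T_U$ is bounded by its own term of $X_U$. Hence

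$$c(Z_U)\le c(H_U)+3X_U+(3+2p)s_U.\tag{6}$$

*Services in light districts.* The $MN$ edges of $S_U$ with the highest prizes, or all edges if there are fewer, stay with their routes. The others are distributed by tour partitioning (Haimovich and Rinnooy Kan, 1985). Lay them out in the order of $Z_U$ as segments of lengths $q_e$. Cut this line into at most $M$ portions, one for each route, equal in length to the demand that the route served among these edges. Discard the edges that are cut in their interior.

No load increases. Fewer than $M$ edges are discarded, each of prize at most $\pi(S_U)/(MN)$, so the loss is at most $\eta\pi(S_U)$. Each route receives at most $2MN+1$ intervals, and there are at most $3MN$ intervals in all. They use disjoint parts of $Z_U$, so their trips have total length at most $c(Z_U)+12MNs_U$.

Add this to (5), and use (6) and $MNp\sum s_U\le\eta\Pi$. Travel and trips together have length at most $L^*+O(\eta)\Pi$. The collected prize is at least $(1-3\eta)\Pi$. The lemma follows from (1). □

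### A.5. Proof of Lemma 4

*Splitting.* Write $L=L_k$, and assume $L>0$ since the other case is trivial. Follow $\tau_k$ from $d$. For each visit, record the travel length $t$ up to its position and the load $q'$ up to and including the visit. A *group* is a maximal run of visits with the same pair $(\lfloor t/(\eta L)\rfloor,\lfloor q'/(\eta C)\rfloor)$. There are at most $2N+1$ groups. The first visit of each group stays in the skeleton. The other visits of a group have total load less than $\eta C$.

A *segment* is a run of currently consecutive visits among these other visits of one group. Suppose it starts at node $u$, ends at node $v$, and has travel length $l$. Call it *detachable* if

$$\operatorname{dist}(u,v)+h(u)\le\eta l.$$

While one exists, remove an inclusion-minimal detachable segment. Close it into a side tour through a node $b$ of $B$ nearest to $u$. What finally remains is the skeleton.

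The side tour has travel length at most $l+\operatorname{dist}(u,v)+2h(u)$. The remaining tour becomes shorter by at least $l-\operatorname{dist}(u,v)\ge(1-\eta)l$. So the total increases by at most $2\eta l$, and the values $l$ sum to at most $2L$. This proves (a).

We have $h(u)\le\eta L$ and $\operatorname{dist}(d,u)\le L/2$. Also, $u$ is within $\eta L$ of the node at which the first visit of its group ends. This proves (b).

*Sparsity.* Call a run *taut* if it contains no detachable segment. A side tour consists of a taut run and two further stops, by minimality. The skeleton consists of at most $2N+1$ taut runs and $2N+1$ further stops.

A union of $j$ sets that are $A_0$-sparse, with $A_0\ge4$, is $j(A_0+3)$-sparse. Indeed, for a subset of diameter $\Delta$, each of its parts has a tour of length at most $A_0\Delta$, and these tours can be joined by links of length at most $3\Delta$. It therefore suffices to treat a taut run. Let $Y$ be a subset of its stops with diameter $\Delta>0$, and let $a$ be the position of one of them.

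Suppose first that $\Delta>\gamma h(a)/10$. Consider the segment from the first to the last stop of $Y$. It has $\operatorname{dist}(u,v)\le3\Delta$ and $h(u)\le(10/\gamma+2)\Delta$. It is not detachable, so $l\le N(10/\gamma+5)\Delta$. Skipping the stops outside $Y$ and closing the segment gives a tour of length at most $l+3\Delta$.

Now suppose that $\Delta\le\gamma h(a)/10$. Let $v$ be a node of the stop at $a$. Then $4\Delta$ is an integer and $4\Delta\le\gamma h(v)$. All stops of $Y$ lie in $D(v,3\Delta)$. They are hubs or crossing edges, so they involve at least two districts. By Lemma 2(c), $\operatorname{req}(D(v,4\Delta))<4A_2\Delta$.

The stops lie in the required part of $D(v,4\Delta)$. A component of this part that meets $D(v,3\Delta)$ either has length at least $\Delta$ or is a component of $E_R$. So there are at most $4A_2+p$ of them. Join each to $v$ and double everything. This gives a tour on $Y$ of length at most $(32A_2+6p)\Delta$, and proves (c). □

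### A.6. Proof of Lemma 5

Let $X$ be the stop set of $\tau$, and assume $|X|\ge2$. Keeping all services and trips, we may assume that $\tau$ has minimum travel length among the tours on $X$. A *hop* is a pair of consecutive stops, and its length is their distance. The hop lengths sum to at most $\ell(\tau)$.

*Step 1: two consequences of sparsity.* Comparing with a tour through the stops gives:

**(S1)** For $\rho\ge R$, a ball of radius $\rho$ contains at most $2A\rho/R$ stops of $X$ with pairwise distances greater than $R$.

The optimality of $\tau$ gives:

**(S2)** For $Y\subseteq X$, the hops with both ends in $Y$ have total length at most $3A\operatorname{diam}(Y)$.

To see (S2), delete the connecting paths of these hops from the walk of $\tau$. Add a tour on $Y$ of length at most $A\operatorname{diam}(Y)$, and correct the parities inside it by (F2). The result is connected, has even degrees, and contains all stops of $X$. So the deleted paths have length at most $2A\operatorname{diam}(Y)$. The half-edges of the edge stops contribute at most $A\operatorname{diam}(Y)$ more.

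*Step 2: choice of balls.* Put

$$A'=300AN,\qquad\kappa=\frac1{120(12A+1)A'},\qquad R_k=\kappa^kc(E).$$

Use the levels $k=0,1,\dots$ up to the first with $2R_k<1/2$. Let $X_k$ be a maximal subset of $X$ with pairwise distances greater than $R_k$. Level by level, we choose for each $a\in X_k$ a ball $D(a,t)$ with $R_k\le t\le2R_k$. We say that its boundary is *within $\xi$* of a point $x$ if $|\operatorname{dist}(a,x)-t|\le\xi$. We require:

1. At most $A'$ hops of length at most $NR_k$ have exactly one end in the ball.
2. For every $0<\xi\le R_k$, at most $A'$ stops of $X$ with pairwise distances greater than $2\xi$ are within $\xi$ of the boundary.
3. No stop of $X$ is within $5R_{k+1}$ of both this boundary and a previously chosen one.

Condition 3 for the levels below $k$ implies:

**(S3)** For each $x\in X$, at most one boundary of a level below $k$ is within $5R_k$ of $x$.

We show that each condition excludes a set of radii of measure at most $R_k/4$.

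For Condition 1, the relevant hops lie in $D(a,(N+2)R_k)$. By (S2), their total length is at most $6A(N+2)R_k$. Each is cut for a set of radii of measure at most its length. Markov's inequality gives the claim.

For Condition 2, we may assume that $X\cap D(a,3R_k)$ has at least two stops. Take a tour on this set of length at most $6AR_k$. Let $\nu$ be the image of its length measure under $\operatorname{dist}(a,\cdot)$. Suppose the condition fails for $t$ and $\xi$. Then the tour spends length at least $\xi$ in each of more than $A'$ disjoint balls of radius $\xi$, so $\nu([t-2\xi,t+2\xi])>A'\xi$. By (F3), these $t$ have measure at most $72AR_k/A'\le R_k/4$.

For Condition 3, an earlier boundary matters only if it is within $4R_k$ of $a$. By (S3), at most one such boundary belongs to a lower level. By (S1), at most $12A$ belong to level $k$. By Condition 2, the stops of $X$ within $5R_{k+1}$ of any one of them are covered by $A'$ balls of radius $10R_{k+1}$. Each of these balls excludes an interval of radii of length $30R_{k+1}$. The total is at most $R_k/4$, by the choice of $\kappa$.

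*Step 3: cells.* Cells are sets of stops, including stops outside $X$. The only cell of level 0 contains all stops. Let $D_1,D_2,\dots$ be the balls of level $k$. The children of a cell $Q'$ of level $k-1$ are those sets

$$Q'\cap D_i\setminus(D_1\cup\dots\cup D_{i-1})$$

that meet $X$. They are disjoint and cover $Q'\cap X$. By (S1), there are at most $8A/\kappa$ of them. The cells of the last level are single stops.

A cell $Q$ of level $k$ lies in its own ball $D(a,t)$. A ball whose boundary is not within $2R_k$ of $a$ either contains $D(a,t)$ or misses it, so it is not needed to describe $Q$. By (S1) and (S3), $Q$ is a Boolean combination of at most $w_1=8A+1$ balls of level at most $k$. By Condition 1, at most $w_1A'$ hops of length at most $NR_k$ leave $Q$.

*Step 4: patching.* A *run* of $Q$ is a maximal sequence of consecutive visits to stops of $Q$. Suppose $Q$ has $j>w_1A'$ runs in $\tau$. Then $2j$ hops leave $Q$, and more than $j$ of them are longer than $NR_k$.

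For each such cell in turn, move all its current runs directly behind one of them. This does not increase the number of runs of any other cell. Runs of descendants stay intact, and runs of disjoint sets are not split. For an ancestor, apply the latter fact to its complement.

Moving a run needs at most three new links, each of length at most $12R_k$. So the increase for $Q$ is at most $36R_k$ for each long hop that originally left it. A hop of length $l$ leaves at most two cells per level, and it is charged only at levels with $R_k<\eta l$. Its total charge is at most $144\eta l$.

We obtain a tour $\tau''$ with the same load and with $g(\tau'')\ge\hat g(\tau)$, in which every cell has at most $w_1A'$ runs. Add the unions of the first $i$ children of each cell, for all $i$. This makes the hierarchy binary. Cut $\tau''$ open at one place. For a constant $w$, every set of the hierarchy is then a Boolean combination of at most $w$ balls and has at most $w$ runs.

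*Step 5: labeling.* Let $\mathcal F$ be the family of all stop sets that are Boolean combinations of at most $w$ balls centered at positions. It has polynomial size and does not depend on $\tau$.

A *label* of $Q\in\mathcal F$ is a system of at most $w$ sequences of visits to pairwise distinct stops of $Q$. Its *key* consists of the start and end nodes of the sequences, the visited stops of $P$, and the profit. There are polynomially many keys. For each $Q$ and each key, we keep one label of minimum load.

Process the sets by increasing size. The candidates for $Q$ are

- all single visits to stops of $Q$,
- the labels of proper subsets of $Q$ in $\mathcal F$, and
- for any two disjoint proper subsets of $Q$ in $\mathcal F$ and one label of each, all systems of at most $w$ sequences obtained by concatenating their sequences along shortest paths.

Disjointness ensures that no stop is repeated. Finally, take the one-sequence labels of the full stop set that contain $P$, and close them into tours.

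By induction along the hierarchy, each of its sets receives a label with the same key as the restriction of $\tau''$ and with no greater load. The final list therefore contains the required tour. □

### A.7. Proof of Lemma 6

Suppose that the algorithm fails. Consider a partition satisfying (d) and the tours of Lemmas 3 and 4. Let $\hat g_k$ be the value of $\hat g$ on the $k$th skeleton. Discard the side tours with $\hat g\le0$.

Order the remaining side tours by the first occurrence of their anchors on $W$. Cut this list into *batches*, closing a batch as soon as its load reaches $NC$. These *full* batches have load at most $(N+1)C$. One *incomplete* batch may remain at the end.

For batch $j$, let $Q_j$ be its load, $G_j$ its total $\hat g$, and $\theta_j=G_j/Q_j$. Let $W_j$ be the subwalk of $W$ from its first to its last anchor. For the incomplete batch, extend $W_j$ to the end of $W$, which is $d$. By Lemmas 1, 3, and 4,

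$$\sum_jc(W_j)\le24\eta^3\Pi,\qquad\sum_k\hat g_k+\sum_jG_j\ge(\varepsilon/3-O(\eta))\,\Pi.\tag{22}$$

*Claim.* Let $\tau_0$ be a base tour used with $W'=W_j$. Let $0\le x\le\eta Q_j$ and $q(\tau_0)+x+\eta C\le C$. Then

$$g(\tau_0)+\theta_jx\le2c(W_j).\tag{23}$$

To prove this, let $r$ be the first route of the inner loop whose attached tours have total load at least $x$, or the last route if there is none. It respects the capacity. Put $\pi_r=\pi(S(r))$. We have

$$\pi_r-c(r)=g(\tau_0)-2c(W_j)+\Gamma,$$

where $\Gamma\ge0$ is the sum of the profits of the attached tours at the time of their selection. Since $r$ fails (2), it suffices to show that $\Gamma+\eta\pi_r\ge\theta_jx$.

If $\pi_r\ge G_j$, this follows from $x\le\eta Q_j$. Otherwise put $\theta=(G_j-\pi_r)/Q_j>0$. The side tours of the batch serve disjoint edge sets. At every stage up to and including $r$, their total $\hat g$ under the current prizes is therefore at least $G_j-\pi_r$. One of them has $\hat g/q\ge\theta$. By Lemma 5, an admissible tour with profit per load at least $\theta$ is listed. So the loop does not end before load $x$ is reached, and

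$$\Gamma\ge\theta x\ge\theta_jx-\eta\pi_r.$$

This proves the claim.

*The incomplete batch.* Take the base tour that visits only $d$, and $x=\eta Q_j/2$. Then (23) gives

$$G_j\le4Nc(W_j).\tag{24}$$

*Full batches.* Let $q_{kj}$ be the load of the side tours of $\tau_k$ in the full batch $j$, and let $q_k=\sum_jq_{kj}$. Suppose $q_{kj}>0$, and let $b$ be the anchor of one of these side tours. Take the base tour that visits only $d$ and $b$, and $x=C/2$. By (23) and Lemma 4(b),

$$\theta_jC\le4c(W_j)+4L_k.\tag{25}$$

We show that

$$\hat g_k+\theta_jq_k\le O(\eta)L_k+4Nc(W_j)\,q_k/C.\tag{26}$$

First, $\hat g_k\le0$ for every $k$. Otherwise Lemma 5 with $P=\{d\}$ lists a tour satisfying (2), which the algorithm tests with $W'$ consisting of $d$ alone. If $q_k<\eta C$, then (26) follows from this and (25).

If $q_k\ge\eta C$, insert $b$ into the skeleton. Lemma 5 provides a base tour of load at most $C-q_k$ and profit at least $\hat g_k-O(\eta)L_k$. Apply (23) with $x=q_k-\eta C$, and bound $\eta\theta_jC$ by (25). This gives

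$$\hat g_k+\theta_jq_k\le O(\eta)L_k+3c(W_j).$$

As $Nq_k/C\ge1$, this implies (26).

*Summation.* Average (26) over $j$ with weights $q_{kj}/q_k$, and sum over $k$. For $q_k=0$, use $\hat g_k\le0$ instead. Since $\sum_kq_{kj}=Q_j\le(N+1)C$, adding (24) yields

$$\sum_k\hat g_k+\sum_jG_j\le O(\eta)\sum_kL_k+4N(N+1)\sum_jc(W_j)=O(\eta)\,\Pi.$$

This contradicts (22) once $N\varepsilon$ exceeds an absolute constant. Lemma 6 and Theorem 2 follow. □

### A.8. Proofs of Theorem 1 and Corollary 1

Put $\varepsilon'=\varepsilon/2$ and $K'=(1+\varepsilon')K$. For dual variables $\pi$, $\beta\ge0$, and $\mu\ge0$, define

$$\tilde c_e=c_e-\sum_sa_{es}\beta_s,\qquad\hat\pi_e=\pi_e-c_e^{serv}+\tilde c_e.$$

The dual of $MP(K')$ maximizes $\pi(E_R)+\alpha^\top\beta-K'\mu$. Its constraints are $\tilde c\ge0$, from the variables $z_e$, and $\hat\pi(S(r))\le\tilde c(r)+\mu$ for all routes $r$.

Consider a dual vector with $\tilde c\ge0$. Attach a new depot to $d$ by a non-required edge of length $\mu/2$. Apply Theorem 2 with accuracy $\varepsilon'$, lengths $\tilde c$, and prizes $\max\{\hat\pi_e,0\}$.

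If a route is returned, remove the new edge and deadhead the served edges with $\hat\pi_e<0$. Then remove pairs of deadheadings until $\bar y_{er}\le2$. The resulting route violates its dual constraint.

If no route is returned, let $y^*$ be the deadheading vector of a solution of cost $OPT(K)$. By Theorem 2,

$$\hat\pi(E_R)\le(1+\varepsilon')\big(\tilde c(E_R)+\tilde c^\top y^*+K\mu\big).$$

The cuts hold for $y^*$, so $\tilde c^\top y^*+\alpha^\top\beta\le c^\top y^*$. Also $\tilde c\le c$, and $c\le c^{serv}$ on $E_R$. The dual objective is therefore at most

$$c^{serv}(E_R)+c^\top y^*+\varepsilon'\big(\tilde c(E_R)+\tilde c^\top y^*\big)\le(1+\varepsilon')OPT(K).\tag{27}$$

For a number $t$, run the ellipsoid method with this oracle on the dual constraints together with "objective $\ge t$" (Grötschel *et al.*, 1988). There are two possible outcomes in polynomial time.

- The oracle finds no violated constraint at some point. Then $t\le(1+\varepsilon')OPT(K)$ by (27).
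- Polynomially many route constraints prove that the system is infeasible. The dual restricted to these routes contains the zero vector and has value less than $t$. By duality, the master program restricted to them has a solution of cost less than $t$.

The inequality of the first outcome is true for $t=0$. The second outcome occurs for every $t>2c^{serv}(E_R)+4|E_R|c(E)$. Bisection over the multiples of $\varepsilon'$ finds $t\le(1+\varepsilon')OPT(K)$ and a master solution of cost less than $t+\varepsilon'$. Since $OPT(K)\ge1$, this cost is at most $(1+\varepsilon)OPT(K)$. The solution is feasible for $MP((1+\varepsilon)K)$, which proves Theorem 1.

For Corollary 1, modify each call of Theorem 2. Multiply the demands and the capacity by $|E|+1$, and add $|E|$ to the capacity. Make the edges of $F$ required, with demand 1 and prize 0. The feasible subsets of $E_R$ are unchanged.

Components of $F$ that do not touch $E_R$ can be deleted beforehand. Each remaining one can be doubled and attached to a route, so $L^*$ grows by at most $2\tilde c(F)\le2c(F)$. Thus (27) holds with $OPT(K)+2c(F)$ on its right-hand side. The rest of the proof is unchanged, with the bisection range enlarged accordingly. □

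### A.9. Proof of Theorem 3

Let $n>2k$ be even. The tree has edges $du$, $uv_1$, $uv_2$, $uv_3$ of cost 1, and $n$ pendant edges of cost 0 at each $v_i$. All edges have demand 1 and $c^{serv}_e=c_e$. The capacity is $C=(3n+4)/2$.

Give each pendant edge the dual price $6/C$. An elementary route that reaches just one $v_i$ costs at least 4 and collects at most $6n/C\le4$. A route that reaches more of them costs at least 6 and collects at most 6. Hence $z_{el}\ge18n/C$, which tends to 12.

For the relaxations, mark $k$ pendant edges at each $v_i$, including all those at $v_i$ that belong to the neighborhood of $v_i$. For each $i$, with indices modulo 3, use two relaxed routes of weight $1/3$ each.

- The first costs 4. It serves $du$, $uv_i$, and the marked edges at $v_i$.
- The second costs 6. It serves $uv_i$, $uv_{i+1}$, and the marked edges at $v_i$ and $v_{i+1}$.

Both fill their load to exactly $C$ with unmarked edges at $v_i$ in cyclic order. We average over the starting point of this order. The routes are $k$-loop-free because $n-k>k$. They are $ng$-feasible because unmarked edges are forgotten at $v_i$. Partial elementarity is a special case.

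The marked edges and the four edges of cost 1 are covered exactly once. The total load is $2C=|E|$, so by symmetry the same holds for the unmarked edges. The total cost is 10.

Every edge is deadheaded with weight at least 1, so the odd-cut inequalities hold. A capacity inequality asks for at most four traversals of its cut. Cuts with at least two edges have four, and so does the cut $\{du\}$. Behind any other single edge, the demand including that edge is at most $n+1\le C$, so two traversals suffice. □

### A.10. Proof of Theorem 4

Take a TSP instance on $n\ge3$ points with distances 1 and 2, and let $t\in[n,2n]$ be its optimum. For some $\varepsilon_0>0$, it is $\mathcal{NP}$-hard to estimate $t$ within relative error $\varepsilon_0$ (Papadimitriou and Yannakakis, 1993; Arora *et al.*, 1998).

Use the complete graph on the points as non-required edges. Attach to every point a required pendant edge of cost 0 and demand 1. Join the depot to point 1 by an edge of cost $2n$, and put $C=n$ and $c^{serv}=c$. Then $OPT\le t+4n$.

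Consider a route serving $j\ge1$ edges. Adding a round trip of length at most 4 for each missing point turns its part in the complete graph into a closed walk through all points. So its cost is at least

$$4n+t-4(n-j)=t+4j\ge\frac jn\,(t+4n).$$

Hence $z_{el}=OPT=t+4n$. A value $LB$ as in the theorem determines $t$ within $5\varepsilon t$, which proves (a).

For (b), also join the depot to every other point by an edge of cost $2n+2$. This changes no distance. Make all $n$ edges at the depot required, with demand $C$. The required edges are now connected. Each depot edge can only be served alone, so $z_{el}$ and $OPT$ both grow by the same easily computed integer of size $O(n^2)$. An accuracy $\varepsilon$ of order $n^{-2}$ then determines $t$ exactly. □
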